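# TRANSFER OF QUADRATIC RISK BETWEEN LOCATION FAMILIES WITH THE SAME COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

A location vector is to be estimated under quadratic loss. Let $F$ and $G$ be known error distributions with mean zero and the same nonsingular covariance matrix. We construct a probability density $\Lambda$ such that every risk function available under $F$, once averaged over the parameter with $\Lambda$, is matched or improved under $G$ at every parameter point. No symmetry, density or moment beyond the second is assumed, and no constant is lost. Conversely, such a comparison in both directions forces equal covariance matrices. In particular, every improvement on $X$ under normality has a counterpart under every such error distribution. For independent coordinates, $\Lambda$ can be taken to be a product whose factors do not depend on the dimension. Given exponential moments, a factor can have light tails exactly when the third moments agree. Concave losses and $n$ observations are also treated.

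*Key words and phrases.* Simultaneous estimation, location parameters, Stein's differential inequality, sign-invariant distributions, zero bias, comparison of experiments.

## 1. Introduction

Suppose that $X=\theta+Z$ is observed in $\mathbb R^p$ and $\theta$ is estimated under quadratic loss. Stein (1956) and James and Stein (1961) showed that $X$ can be improved when $Z$ is normal and $p\ge3$. Most of the later theory rests on the identity of Stein (1981): if $Z\sim N(0,\Sigma)$, the risk of $X+g(X)$ exceeds that of $X$ by the expectation of

$$Sg=2\operatorname{div}(\Sigma g)+|g|^2. \tag{1.1}$$

Superharmonic priors, truncated shrinkage and the multiple shrinkage of George (1986) all produce solutions of $Sg\le0$.

Much less is available without normality. Brown (1966) proved inadmissibility for a wide class of distributions, and Brown (1979) argued heuristically that differential inequalities govern admissibility in general. Brandwein and Strawderman (1991) treated general $g$ under spherical symmetry. Outside that class, the estimator studied has mostly been $\{1-b/(a+|X|^2)\}X$; see Shinozaki (1984) for independent symmetric coordinates and Xu (1997) for sign-invariant errors with exchangeable magnitudes. Fathi, Goldstein, Reinert and Saumard (2022) used Stein kernels and zero biasing to obtain dominance for James–Stein shrinkage under further assumptions, and to bound the error made by the normal risk formula.

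Xu (1997, Section 5) observed that the permissible amount of shrinkage generally decreases when normality is dropped. He also left open the problem of finding conditions on a general $g$ that give dominance under sign-invariance. Behind both points lies a broader question: how much of the normal theory is really due to normality?

The classical comparison of experiments does not help here. One location family with a density is at least as informative as another only if its error is a convolution factor of the other's [see Lehmann (1988)]. Distinct centered errors with equal covariance matrices are therefore never comparable in that sense.

We show that for quadratic loss they are always comparable, provided risk functions are averaged over the parameter with a fixed probability distribution. The result covers all estimators at once. It has no error term and no multiplicative constant, so it preserves dominance over $X$. We know of no earlier exact comparison of this kind. For sign-invariant errors we also obtain a simple linear rule, which answers Xu's question for a smoothed version of $g$.

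The proof starts from the zero-bias identity of Goldstein and Reinert (1997), whose multivariate forms are developed by Fathi et al. (2022). In that identity the linear and quadratic parts of the risk are averaged against different measures. We move the discrepancy into the divergence term by a nonlinear correction, at a cost $o(|g|^2)$ as $g\to0$. We then recover this cost by mixing truncations of $g$ at all levels. Truncation at a single level is the limited-translation idea of Efron and Morris (1971).

Section 2 states the main results and gives two examples. Section 3 treats independent coordinates, the tails of the averaging distribution and concave losses. Section 4 deals with $n$ observations, and Section 5 discusses what remains open. The proofs for Sections 2 and 3 are in Section 6.

## 2. Main results

For a positive definite $\Sigma$, let $\mathcal P(\Sigma)$ be the set of distributions on $\mathbb R^p$ with mean zero and covariance matrix $\Sigma$. An estimator is a Borel map $\delta:\mathbb R^p\to\mathbb R^p$. Its risk when $Z\sim F$ is

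$$R_F(\delta,\theta)=E|\delta(\theta+Z)-\theta|^2 .$$

Thus $X$ has risk $\operatorname{tr}\Sigma$. A finite signed measure $N$ acts on functions by $Nf(x)=\int f(x+y)\,N(dy)$. Juxtaposition of measures denotes convolution, and $\check N$ is the reflection of $N$ in the origin.

**DEFINITION 1.** Let $\Lambda$ be a probability measure. We say that *$F$ transfers to $G$ through $\Lambda$* if for every estimator $\delta$ there is an estimator $\delta^*$ with

$$R_G(\delta^*,\theta)\le\int R_F(\delta,\theta+y)\,\Lambda(dy)\qquad\text{for all }\theta\in\mathbb R^p. \tag{2.1}$$

**THEOREM 1.** *Let $p\ge1$ and $F,G\in\mathcal P(\Sigma)$. There is a symmetric probability measure $\Lambda$ with a positive density such that each of $F$ and $G$ transfers to the other through $\Lambda$. The function $\delta^*(x)-x$ can be taken bounded.*

*Conversely, if $F\in\mathcal P(\Sigma_1)$ and $G\in\mathcal P(\Sigma_2)$ transfer to each other through some probability measures, then $\Sigma_1=\Sigma_2$.*

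**REMARK 1.** Suppose that $R_F(\delta,\cdot)\le\operatorname{tr}\Sigma$, with strict inequality on a set of positive Lebesgue measure. Then $R_G(\delta^*,\cdot)<\operatorname{tr}\Sigma$ everywhere, and the gain under $G$ is at least the $\Lambda$-average of the gain under $F$. Also, for every prior $\pi$, the Bayes risk of $\pi$ under $G$ is at most the Bayes risk of $\pi*\Lambda$ under $F$.

Taking one of the two distributions to be normal shows that (1.1) describes the attainable gains for every error distribution. Inequalities involving $Sg$ are understood in the sense of distributions, with $g$ locally square integrable.

**COROLLARY 1.** *For each $G\in\mathcal P(\Sigma)$ there is a probability measure $\Lambda$ with a positive density such that the following hold for every locally integrable $\rho\ge0$.*

(i) *If $Sg\le-\rho$ for some $g$, then $R_G(X+v(X),\cdot)\le\operatorname{tr}\Sigma-\Lambda\rho$ for some bounded $v$.*

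(ii) *If $R_G(\delta,\cdot)\le\operatorname{tr}\Sigma-\rho$ for some $\delta$, then $Sg\le-\Lambda\rho$ for some smooth $g$.*

The map $\delta\mapsto\delta^*$ in Theorem 1 is nonlinear. If an arbitrarily small part of the range of shrinkage is given up, sign-invariance yields a linear formula. Recall that $G$ is *sign-invariant* if it is unchanged by every change of signs of the coordinates. In that case $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, and the zero-bias distributions $G^{(j)}$ are given by

$$G^{(j)}f(x)=\sigma_j^{-2}E\bigl[Z_j^2\,f\bigl(x+(Z_1,\dots,UZ_j,\dots,Z_p)\bigr)\bigr],$$

where $U$ is uniform on $[-1,1]$ and independent of $Z\sim G$.

**THEOREM 2.** *Let $G\in\mathcal P(\Sigma)$ be sign-invariant and let $0<b_0<1$. There is a probability measure $K$ with the following property. If $Sg\le0$, $g$ is not a.e. zero, and*

$$\tilde g_j=K\Bigl(\prod_{i\ne j}G^{(i)}\Bigr)g_j,\qquad j=1,\dots,p, \tag{2.2}$$

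*then $X+b\tilde g(X)$ has strictly smaller risk than $X$ under $G$, for every $\theta$ and every $0<b\le b_0$. If $|Z|\le B$ a.s., one may give $K$ a density proportional to $\exp(-\eta\sqrt{1+|x|^2})$, for any $\eta>0$ with $b_0e^{2pB\eta}<1$.*

**EXAMPLE 1.** The average in (2.1) cannot be omitted. Let $p=1$, let $F$ be standard normal and let $G$ be uniform on $\{-1,1\}$. Under $F$, the estimator $X-\epsilon\sin(\pi X)$ has the constant risk $1-2\pi e^{-\pi^2/2}\epsilon+O(\epsilon^2)$ on the even integers. This is below $1$ for small $\epsilon>0$. Under $G$, the uniform prior on $\{2,4,\dots,2n\}$ has Bayes risk $1-1/n$, so no estimator matches this.

**EXAMPLE 2.** Let $p\ge3$ and $G\in\mathcal P(I)$. Corollary 1(i) applies to $g(x)=-(p-2)x/|x|^2$ and $\rho(x)=(p-2)^2/|x|^2$. By Fatou's lemma it gives an estimator $\delta^*$ that dominates $X$ and satisfies

$$\liminf_{|\theta|\to\infty}|\theta|^2\{p-R_G(\delta^*,\theta)\}\ge(p-2)^2. \tag{2.3}$$

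No estimator dominating $X$ has a larger lower limit. Indeed, let $\rho$ be its gain. Testing the inequality in Corollary 1(ii) against $\varphi^2$ gives $\int(\Lambda\rho)\varphi^2\le4\int|\nabla\varphi|^2$ for all test functions $\varphi$. A larger lower limit would pass to $\Lambda\rho$ by Fatou's lemma. Dilating test functions supported away from the origin would then contradict the sharpness of Hardy's constant $(p-2)^2/4$. So the James–Stein constant is attainable and optimal for every $G\in\mathcal P(I)$.

## 3. Extensions to independent coordinates and to other loss functions

For independent coordinates the comparison holds one coordinate at a time, and it does not deteriorate as $p$ grows.

**THEOREM 3.** *Let $F=\bigotimes_{j=1}^pF_j$ and $G=\bigotimes_{j=1}^pG_j$, where $F_j$ and $G_j$ have mean zero and the same finite positive variance. There are symmetric probability measures $\lambda_j$, each depending only on $(F_j,G_j)$, with the following property. For every $\delta$ there is a $\delta^*$ such that, for all $j$ and $\theta$,*

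$$E_G\{\delta_j^*(\theta+Z)-\theta_j\}^2\le\int E_F\{\delta_j(\theta+y+Z)-\theta_j-y_j\}^2\prod_{i=1}^p\lambda_i(dy_i).$$

**EXAMPLE 3.** Let the coordinates of $Z$ be iid with mean zero and variance one. Let $p\ge5$ and $k=\lceil p/2\rceil$. Under normality, the truncated estimator of Stein (1981) has risk

$$p-(k-2)^2E\Bigl[1\Big/\sum_j\min(X_j^2,W^2)\Bigr],$$

where $W$ is the $k$th smallest $|X_j|$. Transfer it by Theorem 3. Choose $B$ so that $\lambda_1*N(0,1)$ gives mass at least $7/8$ to $[1-B,B-1]$.

Suppose that at least $3p/4$ of the $\theta_j$ lie in $[-1,1]$. By Markov's inequality, $W\le B$ with probability at least $1/2$ in the averaged normal model. The transferred estimator therefore dominates $X$ and gains at least $(k-2)^2/(2pB^2)$ at every such $\theta$. This is a fixed fraction of the total risk $p$, obtained with two moments only.

The averaging distribution of Theorem 1 may have heavy tails. In one dimension, for light-tailed errors, we can say exactly when this is unavoidable.

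**THEOREM 4.** *Let $p=1$, and let $F,G\in\mathcal P(\sigma^2)$ both satisfy $Ee^{c|Z|}<\infty$ for some $c>0$. The following are equivalent:*

(i) *$F$ and $G$ have the same third moment;*

(ii) *$F$ transfers to $G$ through a distribution with an exponential moment;*

(iii) *$F$ transfers to $G$ through a distribution with finite variance.*

*If $(F_j,G_j)$ satisfies these conditions, then $\lambda_j$ in Theorem 3 can be chosen with an exponential moment.*

For example, suppose that the coordinates are iid and symmetric, with unit variance and an exponential moment. Transferring the James–Stein estimator and using Jensen's inequality gives, for all $p\ge3$,

$$R_G(\delta^*,\theta)\le p-\frac{(p-2)^2}{|\theta|^2+Cp},$$

where $C$ depends only on the marginal distribution.

Next consider the loss $\ell(|\delta-\theta|^2)$, where $\ell$ is nonnegative, nondecreasing and concave, with right derivative $\ell'$. We combine Theorem 1 with the weighting argument of Brandwein and Strawderman (1980) and Xu (1997).

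**THEOREM 5.** *Let $Z\sim G$ be sign-invariant, with $E\ell(|Z|^2)<\infty$ and $0<c=E\ell'(|Z|^2)<\infty$. Suppose that the covariance matrix $\Sigma$ of $G_\ell(dz)=c^{-1}\ell'(|z|^2)G(dz)$ is nonsingular. Then for every $F\in\mathcal P(\Sigma)$ there is a probability measure $\Lambda$ such that to each $\delta$ there corresponds a $\delta^*$ with*

$$E\ell(|\delta^*(\theta+Z)-\theta|^2)-E\ell(|Z|^2)\le c\int\{R_F(\delta,\theta+y)-\operatorname{tr}\Sigma\}\,\Lambda(dy)\quad\text{for all }\theta .$$

## 4. Multiple observations

Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where the $Z_i$ are iid with distribution $G\in\mathcal P(\Sigma)$. Here the averaging becomes negligible as $n$ grows, while dominance remains exact.

Suppose that $Sg\le-\rho$, where $\rho\ge0$ is lower semicontinuous and not identically zero. Apply Corollary 1(i) to $n^{-1/2}g(x/\sqrt n)$ and $n^{-1}\rho(x/\sqrt n)$ to obtain $v_n$, and put $\delta_n=\bar X+v_n(n\bar X)$. By exchangeability, $E[\bar Z\cdot v_n(n\bar X)]=E[Z_1\cdot v_n(n\bar X)]$. Conditioning on $Z_2,\dots,Z_n$ gives

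$$n\{E|\bar X-\theta|^2-E|\delta_n-\theta|^2\}\ \ge\ E\rho\Bigl(\sqrt n\,\theta+\frac{Y+Z_2+\dots+Z_n}{\sqrt n}\Bigr),$$

where $Y\sim\Lambda$ is independent of the $Z_i$ and $\Lambda$ does not depend on $n$.

Thus $\delta_n$ is strictly better than $\bar X$ for every $n$ and $\theta$. If $\sqrt n\,\theta_n\to\tau$, the central limit theorem shows that the lower limit of the right side is at least $E\rho(\tau+N(0,\Sigma))$. This is the whole gain that $Sg\le-\rho$ guarantees under normality.

## 5. Discussion

Up to a fixed average over the parameter, the quadratic risk bounds attainable in a location family depend only on its nonsingular covariance matrix. The error distribution must be known, and the estimator changes with it. We have not tried to make $\Lambda$ concentrated, and the one we construct may be very diffuse.

Three problems remain. The first is to find the least dispersed $\Lambda$ for a specific pair, such as that of Example 1. The second is to obtain a dimension-free comparison for sign-invariant errors with dependent magnitudes. The third is to treat an unknown scale when a residual vector is available.

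## 6. Proofs

Write $\mathcal Da=\operatorname{div}(\Sigma a)$, so that $Sg=2\mathcal Dg+|g|^2$. For matrices, $|\cdot|$ is the Frobenius norm. Put $\Delta_Fu=R_F(X+u(X),\cdot)-\operatorname{tr}\Sigma$. Then $F|u|^2\le2\Delta_Fu+4\operatorname{tr}\Sigma$, and wherever $F|u|^2$ is finite,

$$\Delta_Fu(\theta)=2E[Z\cdot u(\theta+Z)]+F|u|^2(\theta).$$

Define a matrix $\Psi_F$ of finite signed measures by

$$\Psi_Fu(x)=\Sigma^{-1}\int_0^1E[ZZ'u(x+sZ)]\,ds .$$

Its total mass is $I$. Since $EZ=0$, the fundamental theorem of calculus gives

$$\Delta_Fu=2\mathcal D(\Psi_Fu)+F|u|^2 \tag{6.1}$$

for bounded $u$ with a bounded continuous gradient. For bounded $u$ and a probability measure $N$, Jensen's inequality gives

$$\Delta_F(Nu)\le N\Delta_Fu. \tag{6.2}$$

A *kernel of slope $\eta$* is a probability measure $K$ with a positive $C^1$ density $k$ satisfying $|\nabla k|\le\eta k$. Then $k(x-y)\le e^{\eta|y|}k(x)$. We use three elementary facts.

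- The convolution of a kernel with a probability measure is a kernel of the same slope.
- If $K|f|$ is finite at one point, then it is locally bounded, $Kf$ is $C^1$, and $|\nabla Kf|\le\eta K|f-m|$ for any constant $m$.
- If $\operatorname{div}a\le b$ in the sense of distributions and $K(|a|+|b|)<\infty$, then $\operatorname{div}Ka\le Kb$ everywhere. To see this, test against $k(\cdot-x)$ times an expanding cutoff.

Accordingly, $K\mathcal Da$ means $\mathcal DKa$.

A *modulus* is a nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(0+)=0$. For a random variable $T\ge0$, Chebyshev's association inequality gives

$$ET\cdot E[T\omega(T)]\le E[T^2\omega(T)]. \tag{6.3}$$

If $\phi(t)$ is $t\omega(t)$ or $t^2\omega(t)$, we also have

$$\phi(ET)\le E\phi(2T), \tag{6.4}$$

because $\phi(t)/t$ is nondecreasing and $E[2T;\,2T\ge ET]\ge ET$.

The first two lemmas produce kernels that are almost invariant under given measures.

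**LEMMA 1.** *Let $M$ be a finite measure and $0<\epsilon<1$. There are a kernel $K$ and a modulus $\omega\le\epsilon$ such that the following hold for every signed measure $N$ with $|N|\le M$.*

(a) $|N*k-N(\mathbb R^p)k|\le\epsilon k$.

(b) *Let $t\ge0$ be a function with $Kt^2<\infty$, let $q$ be measurable with $|q(z,y)|\le\max\{t(z),t(z-y)\}^2$, and put*

$$f(x)=\int\{q(x+y,y)-q(x,y)\}\,N(dy).$$

*Then $Kf=\operatorname{div}r+e$, where $r$ is $C^1$, $\max(|r|,|\nabla r|)\le2K(t\omega(t))$ and $|e|\le2K(t^2\omega(t))$.*

**PROOF.** We may assume that $M$ is symmetric. Let $m$ be its mass. Choose a nondecreasing $b\ge0$ that tends to infinity and satisfies $\int b(|y|)M(dy)\le1/4$. The measure $P$ defined by

$$Pf(x)=\int b(|y|)\Bigl\{f(x+y)+\int_0^1f(x+sy)\,ds\Bigr\}M(dy)$$

has mass at most $1/2$. Let $k$ be the probability density proportional to $\exp(-\eta\sqrt{1+|x|^2})*\sum_{n\ge0}P^n$. It has slope $\eta$, and $P*k\le k$. Put $\bar k(x,y)=\int_0^1k(x-sy)\,ds$. Whatever $\eta$ is, for large $R$ we have

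$$\int_{|y|>R}\{k(x)+k(x-y)+\bar k(x,y)\}\,M(dy)\le\frac{2k(x)}{b(R)}. \tag{6.5}$$

Choose $R_0$ with $2/b(R_0)\le\epsilon/2$, and then $\eta\le1$ with $m(e^{\eta R_0}-1)\le\epsilon/2$. Splitting the integrals at $|y|=R_0$ gives

$$\int|k(x-y)-k(x)|\,M(dy)\le\epsilon k(x),\qquad\int\bar k(x,y)\,M(dy)\le(m+1)k(x).$$

The first inequality proves (a).

Put $\tau=\epsilon/(m+1)$, and let $\omega(s)$ be the larger of

$$\sup_x\int\min(\tau,s|y|)\frac{\bar k(x,y)}{k(x)}\,M(dy)\quad\text{and}\quad\sup_x\int_{s|y|>\tau}\frac{|k(x-y)-k(x)|}{k(x)}\,M(dy).$$

This function is nondecreasing and at most $\epsilon$. By (6.5), $\omega(0+)\le2/b(R)$ for all large $R$. Hence $\omega$ is a modulus.

For (b), we have the absolutely convergent representation

$$Kf(x)=\iint q(z,y)\{k(z-x-y)-k(z-x)\}\,dz\,N(dy).$$

The expression in braces equals $\operatorname{div}_x\{y\,\bar k(z-x,y)\}$. Write $T=\max\{t(z),t(z-y)\}$. Let $e$ be the part of the integral over $\{T|y|>\tau\}$, and set

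$$r(x)=\iint_{T|y|\le\tau}q(z,y)\,y\,\bar k(z-x,y)\,dz\,N(dy).$$

In this integral $|q||y|\le T\min(\tau,T|y|)$. By the definition of $\omega$, the region $T=t(z)$ contributes at most $K(t\omega(t))$ to $|r|$ and at most $K(t^2\omega(t))$ to $|e|$.

The substitution $(z,y)\mapsto(z-y,-y)$ preserves $dz\,M(dy)$, $\bar k(z-x,y)$ and the absolute value of the braces. So the region $T=t(z-y)$ obeys the same bounds. Finally, $|\nabla_x\bar k|\le\bar k$ justifies differentiation under the integral and gives the bound on $\nabla r$. □

Given a kernel $L$, a modulus $\omega$ and a vector field $u$, call a function *negligible* if it equals $2\mathcal Dr+e$, where $r$ is $C^1$ and

$$|r|+|\nabla r|\le L\bigl(|u|\,\omega(|u|)\bigr),\qquad|e|\le L\bigl(|u|^2\omega(|u|)\bigr).$$

**LEMMA 2.** *Let $C$ be a $p\times p$ matrix of finite signed measures with total mass $I$, let $M$ be a finite measure, and let $0<\epsilon<1/2$. There are a kernel $L$, with density $l$, and a modulus $\omega\le\epsilon$ such that the following hold whenever $|N|\le M$ and $L|u|^2<\infty$.*

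(a) $|N*l-N(\mathbb R^p)l|\le\epsilon l$.

(b) *If $N(\mathbb R^p)=0$, then $LN|u|^2$ is negligible.*

(c) *With $V=L|u|^2-|Lu|^2$, the function $|LCu|^2+V/2-L|u|^2$ is bounded above by a negligible function.*

**PROOF.** Cohen (1959) proved that in a Banach algebra with a bounded approximate identity, every element is a product of two elements. The integrable functions with integral zero form such an algebra under convolution, since the differences $N(0,n^{-1}I)-N(0,nI)$ are an approximate identity for it.

Let $\kappa=N(0,I)$ and $D=C-I$, where $I$ is placed at the origin. By Cohen's theorem we may write $\kappa D_{ij}=\alpha_{ij}\beta_{ij}$, with both factors of total mass zero.

Apply Lemma 1 with a small $\epsilon'\le\epsilon$ to a measure dominating $M$, $\kappa$ and the variations of all the $D_{ij}$, $\kappa D_{ij}$, $\alpha_{ij}$, $\beta_{ij}$ and $\kappa\check\alpha_{ij}$. This gives $K$ and $\omega'$. Put $L=\kappa K^2$, and note that $K^2\le2L$. We take $\omega(t)=c\,\omega'(2t)$, where $c$ denotes sufficiently large constants depending only on $p$ and $\Sigma$.

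Parts (a) and (b) follow by applying $\kappa K$ to the conclusions of Lemma 1, with $t=|u|$ and $q(z,y)=|u(z)|^2$.

For (c), put $f=\kappa Ku$ and $\tilde f=\kappa KDu$, so that $Lu=Kf$ and $LDu=K\tilde f$. Fix a point $x$ and let $m=Lu(x)$. Measures of mass zero annihilate constants. By Lemma 1(a), at the point $x$,

$$|LDu|^2\le K|\tilde f|^2\le c\epsilon'^2K^2|u-m|^2\le c\epsilon'^2V,\qquad K|f-m|^2\le V.$$

Since $Lu\cdot LDu=K(f\cdot\tilde f)-K((f-m)\cdot\tilde f)$ at $x$, we obtain

$$|LCu|^2\le L|u|^2-(1-c\epsilon')V+2K(f\cdot\tilde f). \tag{6.6}$$

Let $b_{ij}=K\beta_{ij}u_j$. Then $f\cdot\tilde f=\sum_{i,j}f_i\,(\alpha_{ij}b_{ij})$. With $q(z,y)=f_i(z-y)b_{ij}(z)$,

$$f_i(x)\,(\alpha_{ij}b_{ij})(x)=(\check\alpha_{ij}f_i)(x)\,b_{ij}(x)+\int\{q(x+y,y)-q(x,y)\}\,\alpha_{ij}(dy).$$

Each factor of the first term is at most $\epsilon'K|u-m|$ in absolute value. The $K$-average of that term is therefore at most $2\epsilon'^2V$.

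For the second term, note that $|f_i|\le2K|u|$ and $|b_{ij}|\le\frac12K|u|$. So Lemma 1(b) applies with $t=K|u|$. By (6.4) and $K^2\le2L$, the total contribution of these terms to (6.6) is negligible. It remains to choose $\epsilon'$ small enough. □

The next three lemmas lead from $F$ to the operator $S$ with a small loss, turn that loss into a surplus, and spend the surplus on reaching $G$.

**LEMMA 3.** *For $F\in\mathcal P(\Sigma)$ there are a kernel $L_1$ and a modulus $\omega_1\le1/22$ with the following property. If $L_1F|u|^2<\infty$, there is a $C^1$ field $g$ with $|g|^2\le8L_1F|u|^2$ and*

$$Sg-|g|^2\omega_1(|g|)\le L_1\Delta_Fu .$$

**PROOF.** Apply Lemma 2 with $C=\Psi_F$. Take for $M$ the sum of $F$, the unit mass at $0$ and the variations of the entries of $\Psi_F$. Choose $\epsilon$ with $(p+2)\epsilon\le1/2$ and $160\epsilon\le1/22$. Write $h(t)=t^2\omega(t)$ and $a=L\Psi_Fu$.

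By part (a), $L|u|^2\le2LF|u|^2$. Part (a) also supplies the integrability needed to apply the calculation behind (6.1) to $Lu$. Hence

$$L\Delta_Fu=2\mathcal Da+LF|u|^2 .$$

By parts (b) and (c), there is a $C^1$ field $r$ with $|r|\le2L(|u|\omega(|u|))$ such that

$$L\Delta_Fu\ge2\mathcal D(a+r)+|a|^2+V/2-2Lh(|u|).$$

Set $g=a+r$. Both $a$ and $g$ lie within $\frac12L|u|$ of $Lu$, so both have norm at most $2L|u|$. This gives the stated bound on $|g|^2$. By (6.3), $|g|^2-|a|^2=r\cdot(g+a)\le8Lh(|u|)$. Thus

$$L\Delta_Fu\ge Sg+V/2-10\,Lh(|u|). \tag{6.7}$$

Now fix $x$, and evaluate $g$, $Lu$ and $V$ there. From $|g-Lu|\le\frac12(|Lu|+\sqrt V)$ we get $|Lu|\le2|g|+\sqrt V$. So $|u(z)|\le2|g|+y(z)$, where $y(z)=\sqrt V+|u(z)-Lu|$ satisfies $Ly^2\le4V$. It follows that $h(|u(z)|)\le h(4|g|)+4\epsilon y(z)^2$, and hence

$$Lh(|u|)\le h(4|g|)+16\epsilon V .$$

Insert this in (6.7), and take $L_1=L$ and $\omega_1(t)=160\,\omega(4t)$. □

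**LEMMA 4.** *For each modulus $\omega\le1/22$ there is a kernel $L_0$ with the following property. Suppose that $g$ is $C^1$, that $L_0(|g|^2+|H|)<\infty$, and that $Sg-|g|^2\omega(|g|)\le H$. Then there is a continuous field $w$ with $|w|\le1$ and*

$$Sw+|w|^2\omega(|w|)\le L_0H$$

*in the sense of distributions.*

**PROOF.** By increasing $\omega$, we may assume that it is positive on $(0,\infty)$. For $n\ge0$ put $t_n=2^{-n}$, and choose a kernel $K_n$ of slope $\eta_n\le1$ with $2|\Sigma|^2\eta_n^2\le t_n^2\omega(t_n)$. Let $(p_n)_{n\ge0}$ be the probability vector determined by $\sum_{j\ge n}p_j=22\,\omega(64t_n)$ for $n\ge1$. Then

$$\sum_{n:\,t_n\le s/4}p_n\ge22\,\omega(8s),\qquad0<s\le1. \tag{6.8}$$

Set $L_0=\sum p_nK_n$, and ignore indices with $p_n=0$.

Let $a_n=K_ng$ and $V_n=K_n|g|^2-|a_n|^2$, so that $|\nabla a_n|\le\eta_n\sqrt{V_n}$. Since $|g(z)|\le2\max\{|a_n(x)|,|g(z)-a_n(x)|\}$,

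$$K_n\bigl(|g|^2\omega(|g|)\bigr)\le4|a_n|^2\omega(2|a_n|)+V_n/2 .$$

Averaging the hypothesis with $K_n$ therefore gives

$$2\mathcal Da_n+|a_n|^2\{1-4\omega(2|a_n|)\}+V_n/2\le K_nH .$$

Let $w_n$ be the projection of $a_n$ onto the ball of radius $t_n$ about the origin. The difference $a_n-w_n$ is a $1$-Lipschitz function of $a_n$, and its gradient vanishes a.e. on $\{|a_n|\le t_n\}$. On the complement,

$$2|\mathcal D(a_n-w_n)|\le2|\Sigma|\eta_n\sqrt{V_n}\le V_n/2+|a_n|^2\omega(2|a_n|).$$

Hence, a.e. and in the sense of distributions,

$$2\mathcal Dw_n+f(|a_n|)\le K_nH,\qquad\text{where } f(y)=y^2\{1-5\omega(2y)\}\ge y^2/2. \tag{6.9}$$

For $s>0$ and $y\ge0$ we claim that

$$2s\min(y,t_n)-f(y)\le s^2\Bigl\{1+10\,\omega(8s)-\tfrac12\mathbf 1_{\{t_n\le s/4\}}\Bigr\}. \tag{6.10}$$

If $t_n\le s/4$, the left side is at most $s^2/2$. If $y\ge4s$, it is at most $0$. In the remaining case it is at most $s^2/\{1-5\omega(8s)\}\le s^2\{1+10\omega(8s)\}$.

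Put $w=\sum p_nw_n$. At a point where $s=|w|>0$, we have $s\le\sum p_n\min(|a_n|,t_n)\le1$. Average (6.10) with $y=|a_n|$ and use (6.8). This yields

$$\sum p_nf(|a_n|)\ge2s^2-s^2\{1-\omega(8s)\}\ge|w|^2\{1+\omega(|w|)\}.$$

The resulting inequality is trivial where $w=0$. Summing (6.9) with the weights $p_n$ completes the proof. □

**LEMMA 5.** *For $G\in\mathcal P(\Sigma)$ there are a kernel $L_2$ and a modulus $\omega_2\le1/22$ such that, for every bounded measurable $w$, some bounded $v$ satisfies*

$$\Delta_Gv\le L_2\{Sw+|w|^2\omega_2(|w|)\}\qquad\text{everywhere.}$$

**PROOF.** In the commutative algebra of measures under convolution, let $d$ be the determinant of $\Psi_G$ and let $C$ be its adjugate. Then $\Psi_GC=dI$, $d$ has mass $1$, and $C$ has mass $I$.

Apply Lemma 2 with $M=G+|d|+|d^2|+\sum|C_{ij}|$. By part (a), $GL$, $dL$ and $d^2L$ are probability measures lying between $L/2$ and $2L$. In particular, $L_2=d^2L^2$ is a kernel. Below, $h(t)=t^2\omega(t)$, and $c$ denotes constants that do not depend on $\epsilon$ or $w$.

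Put $a=LCw$. Parts (c) and (b) give

$$|a|^2\le L|w|^2+2\mathcal Dr_1+e_1,\qquad L(G-d)|w|^2=2\mathcal Dr_2+e_2,$$

with the bounds in the definition of negligibility. Define

$$v_0=dLa,\qquad r=L(Gr_1+r_2),\qquad v=v_0-Cr .$$

The field $v$ is bounded and has a bounded continuous gradient, and

$$\Psi_Gv=L_2w-dr. \tag{6.11}$$

Jensen's inequality for $dL$ yields

$$G|v_0|^2\le dLG|a|^2\le L_2|w|^2+2\mathcal D(dr)+cL^2h(|w|). \tag{6.12}$$

Also $|v_0|\le cL^2|w|$ and $|Cr|\le cL^2(|w|\omega(|w|))$. By (6.3), $G|v|^2\le G|v_0|^2+cL^2h(|w|)$.

Combine this with (6.1), (6.11) and (6.12). The terms in $\mathcal D(dr)$ cancel, leaving

$$\Delta_Gv\le L_2Sw+cL^2h(|w|)\le L_2\{Sw+2c\,h(|w|)\}.$$

Take $\omega_2=2c\,\omega$ and choose $\epsilon$ small. □

**PROOF OF THEOREM 1.** Take $L_1$ and $L_2$ from Lemmas 3 and 5, and take $L_0$ from Lemma 4 with $\omega=\max(\omega_1,\omega_2)$. Put $\Lambda_1=L_2L_0L_1$, and let $\delta=X+u(X)$.

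If $\Lambda_1R_F(\delta,\cdot)$ is identically infinite, take $\delta^*=X$. Otherwise $\Lambda_1F|u|^2<\infty$, which gives the integrability required in Lemma 3, and in Lemma 4 with $H=L_1\Delta_Fu$. Lemmas 3, 4 and 5 then produce $g$, $w$ and a bounded $v$ with

$$\Delta_Gv\le L_2\{Sw+|w|^2\omega(|w|)\}\le L_2L_0H=\Lambda_1\Delta_Fu .$$

Adding $\operatorname{tr}\Sigma$ gives (2.1) for $\delta^*=X+v(X)$. Interchanging $F$ and $G$ gives a kernel $\Lambda_2$. By (6.2), the symmetric kernel $\Lambda=\Lambda_1\check\Lambda_1\Lambda_2\check\Lambda_2$ serves in both directions.

For the converse, note that transfer is transitive. By the first part we may assume that $F$ and $G$ are normal. Since $X$ is minimax in both problems, $\operatorname{tr}\Sigma_1=\operatorname{tr}\Sigma_2$.

Let $A$ be positive definite and let $t\to0$. Under $G$, the prior $N(0,t^{-2}A^{-1})$ has Bayes risk

$$\operatorname{tr}\{(\Sigma_2^{-1}+t^2A)^{-1}\}=\operatorname{tr}\Sigma_2-t^2\operatorname{tr}(\Sigma_2^2A)+o(t^2).$$

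Take $\delta(x)=x+tf(tx)$, with $f$ smooth and compactly supported, and let $W\sim N(0,A^{-1})$. By Stein's identity and bounded convergence, the integral of the right side of (2.1) against this prior is

$$\operatorname{tr}\Sigma_1+t^2E\{2(\Sigma_1AW)\cdot f(W)+|f(W)|^2\}+o(t^2).$$

The infimum of the expectation over $f$ is $-\operatorname{tr}(\Sigma_1^2A)$. Hence $\operatorname{tr}(\Sigma_2^2A)\ge\operatorname{tr}(\Sigma_1^2A)$. By symmetry, equality holds for all such $A$. So $\Sigma_1^2=\Sigma_2^2$, and therefore $\Sigma_1=\Sigma_2$. □

**PROOF OF COROLLARY 1.** Let $\Phi=N(0,\Sigma)$, let $\Lambda'$ be given by Theorem 1 for $\Phi$ and $G$, and put $\Lambda=\Lambda'\Phi$. If $Sg\le0$, testing against $\varphi^2$ and using the Cauchy–Schwarz inequality gives

$$\int|g|^2\varphi^2\le16\int|\Sigma\nabla\varphi|^2. \tag{6.13}$$

Thus the integrals of $|g|^2$ over unit cubes are uniformly bounded. In (i) we may therefore test against a normal density, which gives $\Delta_\Phi g\le-\Phi\rho$. Theorem 1 now applies.

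In (ii), Theorem 1 gives a bounded $v$ with $\Delta_\Phi v\le-\Lambda'\rho$. By Stein's identity and Jensen's inequality, $S(\Phi^2v)\le\Phi\Delta_\Phi v\le-\Lambda\rho$. □

**PROOF OF THEOREM 2.** Put $Q=K\prod_iG^{(i)}$ and $Q_j=KG\prod_{i\ne j}G^{(i)}$. By Lemma 1(a), we can choose a kernel $K$ such that $Q_j\le\gamma Q$ for all $j$, with $b_0\gamma<1$. If $|Z|\le B$, both products are supported in the ball of radius $pB$, so the stated kernel gives $\gamma=e^{2pB\eta}$.

By (6.13), $K|g|^2$ is bounded, and hence so are $\tilde g$ and its gradient. Averaging over the sign of $Z_j$ gives

$$E[Z_j\tilde g_j(\theta+Z)]=\sigma_j^2\,\partial_jG^{(j)}\tilde g_j(\theta)=\sigma_j^2\,\partial_jQg_j(\theta).$$

Moreover, $G\tilde g_j^2\le Q_jg_j^2\le\gamma Qg_j^2$. Since $2\mathcal DQg\le-Q|g|^2$, we conclude that $\Delta_G(b\tilde g)\le-b(1-b\gamma)Q|g|^2<0$. □

**PROOF OF THEOREM 3.** Let $F_j$ transfer to $G_j$ through $\mu_j$, as in Theorem 1. Put

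$$\lambda_j=\mu_j\check\mu_j\check G_jG_j,\qquad\nu_j=\mu_j\check\mu_j\check G_jF_j,$$

so that $G_j\nu_j=F_j\lambda_j$. By (6.2), $F_j$ also transfers to $G_j$ through $\lambda_j$.

Apply this one-dimensional transfer to $\delta_j$ as a function of $x_j$, with the other coordinates fixed. Call the result $x_j+v_j(x)$. The construction uses only integrals and fixed Borel operations, so $v_j$ is jointly measurable. It is uniformly bounded because $|w|\le1$ in Lemma 4.

Let $\delta_j^*(x)-x_j$ be the average of $v_j$ over the other coordinates with $\bigotimes_{i\ne j}\nu_i$. By Jensen's inequality, the risk of $\delta^*_j$ is at most the $\bigotimes_{i\ne j}G_i\nu_i$-average of the one-dimensional $G_j$-risks of $x_j+v_j$. Each of these is at most the $\lambda_j$-average of the corresponding $F_j$-risk of $\delta_j$. Substituting $G_i\nu_i=F_i\lambda_i$ gives the assertion. □

**PROOF OF THEOREM 4.** We may take $\sigma^2=1$. Clearly (ii) implies (iii).

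*(i) implies (ii).* Let $2\gamma$ be the common third moment. In one dimension, $\Psi_F$ is a probability measure with mean $\gamma$. Let $N_F$ have density $F((y,\infty))-\Psi_F((y,\infty))$. Then $N_F$ has mass $-\gamma$, and $(N_Ff)'=(F-\Psi_F)f$. The same holds for $G$, and all these measures have exponential moments.

Let $\tau$ be small, let $\eta=\tau^3$, and let $K$ have density $k$ proportional to $\exp(-\eta\sqrt{1+x^2})$. For either error distribution write $J=K\Psi$, with density $j$. Then $|N*k+\gamma j|\le c\eta j$ and $|(N*k)'|\le c\eta j$. Constants are independent of $\tau$. If $a=Jf$ and $V=Jf^2-a^2$, expanding $f$ about the constant $a(x)$ gives

$$|KNf^2+\gamma a^2|\le c(\eta|a|\sqrt V+V). \tag{6.14}$$

We pass from $F$ to $G$ through the operator $2g'+P(g)$, where $P(x)=x^2+\gamma x^3+C_0x^4$. The constant $C_0$ is fixed below, and we require $C_0\tau\le1$.

First consider $G$. Let $|g|\le\tau$, and take $f=g$ in (6.14). Put $v=a-\frac12KN_GP(g)$. Since $J|g|^3\le4|a|^3+8\tau V$,

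$$|v-a-\gamma a^2/2|\le c(|a|^3+\eta|a|\sqrt V+V).$$

Hence $v^2\le a^2+\gamma a^3+c_0(a^4+\tau V)$, with $c_0$ independent of $C_0$. Set $C_0=c_0$. For small $\tau$ we have $P''\ge1$ on $[-3\tau,3\tau]$, and so $v^2\le P(a)+V/2\le JP(g)$. Now (6.1) gives

$$\Delta_Gv\le2(\Psi_GJg)'-J(G-\Psi_G)P(g)+GJP(g)=K\Psi_G^2\{2g'+P(g)\}. \tag{6.15}$$

Next consider $F$. Let $KFu^2<\infty$, and take $f=u$ in (6.14). Put $s=a^2+V$ and $A=a+\frac12KN_Fu^2$. Then

$$K\Delta_Fu=2A'+s,\qquad|A'|\le\eta\sqrt V+c\eta s .$$

Let $g=\tau\tanh(A/\tau)$, so that $g'=(1-g^2/\tau^2)A'$. We claim that, for small $\tau$,

$$P(g)+2\tau^{-2}g^2|A'|\le s. \tag{6.16}$$

If $s\ge4\tau^2$, then $P(g)\le2\tau^2\le s/2$ and $2|A'|\le(\eta/\tau+c\eta)s\le s/2$.

If $s<4\tau^2$, then (6.14) reads $|A-a+\gamma a^2/2|\le c(\eta|a|\sqrt V+V)$. It follows that

$$|A|\le3\tau,\qquad|a|\le2|A|+cV,\qquad A^2+\gamma A^3\le a^2+c(a^4+\tau V).$$

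Hence $P(A)\le a^2+c(A^4+\tau V)$ and $2\tau^{-2}g^2|A'|\le c\tau(A^4+V)$. On the other hand,

$$P(A)-P(g)\ge(A^2-g^2)/2\ge c_1A^4/\tau^2$$

for an absolute constant $c_1>0$. These bounds prove (6.16).

By (6.16), $2g'+P(g)\le K\Delta_Fu$. Together with (6.15), this shows that $F$ transfers to $G$ through $K^2\Psi_G^2$, which has an exponential moment. As before, take $\delta^*=X$ when the averaged risk is infinite. The construction is measurable and $v$ is uniformly bounded, so this measure can be used as $\mu_j$ in the proof of Theorem 3.

*(iii) implies (i).* By translating $\delta$, we may assume that the averaging distribution has mean zero. Let $m_F$ and $m_G$ be the third moments. Put $\pi(x)=2e^x/(1+e^x)^3$, $f=\pi'/\pi$ and $I_0=\int\pi f^2$. The function $f$ and all its derivatives are bounded, and $\int\pi f''=-1/10$.

For $u(x)=tf(tx)$, Taylor's theorem gives, uniformly in $\theta$ as $t\downarrow0$,

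$$\Delta_Fu(\theta)=t^2(2f'+f^2)(t\theta)+t^3m_Ff''(t\theta)+O(t^4).$$

Averaging with a centered distribution of finite variance changes this by $O(t^4)$. The integral of the right side of (2.1) against the prior density $t\pi(t\theta)$ is therefore

$$1-t^2I_0+t^3m_F\int\pi f''+O(t^4).$$

Under $G$, uniformly in $x$,

$$E\pi(x-tZ)=\pi(x)\{1+O(t^2)\},\qquad E[Z\pi(x-tZ)]=-t\pi'(x)+\tfrac12t^2m_G\pi''(x)+O(t^3)\pi(x).$$

So the Bayes risk of the same prior under $G$ is

$$1-\int\frac{\{E[Z\pi(x-tZ)]\}^2}{E\pi(x-tZ)}\,dx=1-t^2I_0+t^3m_G\int\pi f''+O(t^4).$$

Thus $(m_G-m_F)\int\pi f''\le0$. Replacing $\pi(x)$ by $\pi(-x)$ reverses the sign of the integral, and hence $m_F=m_G$. □

**PROOF OF THEOREM 5.** Since $t\ell'(t)\le\ell(t)$, the distribution $G_\ell$ has finite second moments. It is sign-invariant, so it has mean zero. Let $\delta^*$ be the transfer of $\delta$ from $F$ to $G_\ell$. By concavity,

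$$\ell(|\delta^*-\theta|^2)-\ell(|Z|^2)\le\ell'(|Z|^2)\{|\delta^*-\theta|^2-|Z|^2\}.$$

The right side has expectation $c\{R_{G_\ell}(\delta^*,\theta)-\operatorname{tr}\Sigma\}$ under $G$. Now apply (2.1). □
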